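# Limits of energy estimation in Gaussian PCA and spacings of eigenvalues in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately one can estimate the energy, or out-of-sample variance, kept by the first $r$ empirical principal components of a sample. The sample consists of $n$ independent centered Gaussian vectors in a Hilbert space. Their Gram operator $G$ need not have a spectral gap. We only assume that its trace is at most $D$ times its $r$-th eigenvalue.

Let $r\le cD$ and $D\log(2r)\le cn$, and let the dimension be at least $D/2$. We prove that every estimator errs by an amount of order at least $\|G\|_\infty r^{1/3}D^{1/6}/\sqrt n$ for some $G$, and that this order is attained up to a factor $\sqrt{\log(2r)}$. For fixed $r$, the minimax rate is therefore exactly $D^{1/6}/\sqrt n$, which is $n^{-1/3}$ when $D$ is proportional to $n$. The lower bound also holds for smooth spectral cut-offs.

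The upper bound rests on a dimension-free estimate for the spacings of the leading empirical eigenvalues. The facts about Gaussian ensembles that it requires are proved in an appendix.

**MSC 2020 subject classifications:** 62H25, 62C20, 60B20.
**Keywords and phrases:** Principal component analysis, explained variance, minimax lower bound, spectral projectors, level repulsion.

## Contents

1. Introduction
2. A contribution to the spectral theory of empirical Gram operators
3. Statistical study of the energy of the principal components

Appendix A: Spacings in Gaussian ensembles

## 1. Introduction

Principal component analysis (PCA) is judged by the amount of variance that it keeps. Let $X, X_1,\dots,X_n$ be independent centered Gaussian vectors in a real separable Hilbert space $\mathcal H$, with Gram operator $G=\mathbb E(\langle\ ,X\rangle X)$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put

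$$S=\sum_{k=1}^n\langle\ ,X_k\rangle X_k,\qquad \bar G=S/n .$$

Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $S$, let $\widehat\lambda_i=\ell_i/n$, and let $\Pi_r(S)$ be the orthogonal projector on the first $r$ eigenvectors. The energy that this representation keeps on a new observation is the random variable

$$\mathcal E_r=\mathbb E\big(\|\Pi_r(S)X\|^2\,\big|\,X_1,\dots,X_n\big)=\operatorname{Tr}\big(G\,\Pi_r(S)\big).$$

Giulini [6, Proposition 3.2] shows that such an energy can be estimated without a spectral gap. Working with a robust estimator of $G$ under a kurtosis assumption, she uses the sum of the first $r$ estimated eigenvalues. When $I\le G\le 2I$ in dimension $d$, her error bound is of order $r\sqrt{d/n}$. Bounds comparing the empirical and the true energy were obtained earlier for kernel PCA (e.g. Shawe-Taylor, Williams, Cristianini, Kandola [15], Blanchard, Bousquet, Zwald [4]).

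The bias of the empirical eigenvalues can be corrected by random matrix methods (Ledoit, Péché [9]), and Ledoit, Wolf [10] use this to estimate the explained variance. When $d$ is proportional to $n$, Lin, Pan [12, Corollary 2.3] prove that $\mathcal E_1$ is within $n^{-1/6+o(1)}$ of a deterministic value. They allow non-Gaussian entries, but need a regular spectrum without spikes. We know of no earlier result giving the best possible accuracy in the Gaussian model.

Our aim is to find it. Consider the class

$$\mathcal G(r,D)=\{G:\ 0<\operatorname{Tr}(G)\le D\lambda_r\},$$

which for $r=1$ consists of all operators of effective rank at most $D$. For $r\le cD$, $D\log(2r)\le cn$ and $\dim\mathcal H\ge D/2$, we show that the minimax error on $\mathcal E_r$, in units of $\|G\|_\infty$, lies between

$$c\,\frac{r^{1/3}D^{1/6}}{\sqrt n}\qquad\text{and}\qquad C\,\frac{r^{1/3}D^{1/6}}{\sqrt n}\sqrt{\log(2r)} .$$

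So for one component the factor $d^{1/2}$ can be lowered to $d^{1/6}$, and no further. No bias correction or resampling scheme reaches the parametric rate uniformly.

The exponent comes from the phase transition of Baik, Ben Arous, Péché [2]. A spike of critical size $\sqrt{d/n}$ is expected to have a random squared overlap of order $d^{-1/3}$ with the first empirical eigenvector. Bao, Wang [3] prove this for the deformed Gaussian unitary ensemble. We need to show that the sample does not reveal this overlap. To do so we build a prior, concentrated just below the transition, whose posterior is explicit.

To show that no spectrum is harder, we prove that the leading eigenvalues of $S$ are never much more crowded than those of a Gaussian orthogonal ensemble. The starting point is a monotonicity property of Dyson Brownian motion, established for additive perturbations by Mangoubi, Vishnoi [13]. We carry it over to Gram operators of arbitrary dimension. We then control the effect of removing one observation, using the smooth cut-off and the Hilbert–Schmidt identity of [6].

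Our results have three limitations. The upper bound is proved for Gaussian data only. The lower bound concerns representations that nearly maximize the empirical energy, and we do not claim that the robust estimator used in [6] gives one. The factor $\sqrt{\log(2r)}$ is left open.

Section 2 deals with spacings and perturbations, and Section 3 with estimation. The lower bound, Proposition 3.1, uses only Lemma A.1 and can be read first. We write $\|\ \|_\infty$ and $\|\ \|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. The letters $c,C$ denote positive numerical constants that may change from line to line, and $C_m$ depends only on $m$.

## 2. A contribution to the spectral theory of empirical Gram operators

Throughout this section we assume that

$$\operatorname{Tr}(G)\le D,\qquad 1\le D\le c_0n,$$

where $c_0$ is a small numerical constant. In particular $n$ is large. The nonzero eigenvalues of $S$ are almost surely simple.

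We use the following result of Koltchinskii, Lounici [8]. For $x\ge1$, with probability at least $1-e^{-x}$, the empirical Gram operator of $n$ independent $\mathcal N(0,\Sigma)$ vectors is within $C\|\Sigma\|_\infty(\sqrt y+y)$ of $\Sigma$ in operator norm, where $ny=x+\operatorname{Tr}(\Sigma)/\|\Sigma\|_\infty$. Applied to the vectors $(G+I)^{-1/2}X_k$, it shows that

$$\tfrac18(7G-I)\le S/n\le\tfrac18(9G+I)\tag{2.1}$$

on an event $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-cn}$. On $\Omega$, at most $9D$ eigenvalues of $S$ exceed $n/4$. If $\lambda_r=1$, then also $3n/4\le\ell_r\le5n/4$.

**Proposition 2.1.** *Put $\gamma_j=\sqrt n\,j^{-1/3}D^{-1/6}$. For any integers $i,m\ge1$ and $j\ge i+m$, and any $0<t\le n/24$,*

$$\mathbb P\big(\ell_i>n/3,\ \ell_i-\ell_j<t\big)\le C_m\Big(\frac{t}{(j-i)\gamma_j}\Big)^m+C_me^{-cn}.$$

*Proof.* We may assume that $j\le n$. The $\ell_k$ are the eigenvalues of the matrix $K=(\langle X_k,X_l\rangle)_{k,l\le n}$. We can write $K=\sum_k\lambda_kz_kz_k^\top$ with independent $z_k\sim\mathcal N(0,I_n)$. The event in the statement is defined by strict inequalities. By approximation in $\ell^1$, we may thus assume that $(\lambda_k)$ is finitely supported and that $\lambda_{3n}>0$.

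*Step 1: derivatives of the density of $K$.* Write $K=H+T$, where $H=Z^\top\Lambda Z$ collects the first $3n$ terms. Here $Z$ is a standard Gaussian $3n\times n$ matrix and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{3n})$. In the polar coordinates $\Lambda^{1/2}Z=UH^{1/2}$, Lebesgue measure is a multiple of $\det(H)^a\,dH\,dU$, with $a=n-1/2$. Hence $K$ has density

$$\varphi(K)=\int\det(K-T)_+^a\exp\Big(-\tfrac12\operatorname{Tr}\big[(K-T)U^\top\Lambda^{-1}U\big]\Big)\,d\nu(U,T).$$

Here $\det(\cdot)_+$ is the determinant on positive definite matrices and zero elsewhere, and $\nu$ is a multiple of the product of $dU$ and the law of $T$. The normalized integrand gives the law of $(U,T)$ conditionally on $K$.

Since $a>2$, we may differentiate twice under the integral. The function $\varphi$ is invariant under orthogonal conjugation, and is positive on positive definite matrices.

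Let $v_k$ be the unit eigenvectors of $K$, and put

$$u_k=\partial\log\varphi/\partial\ell_k,\qquad h_k=\langle v_k,H^{-1}v_k\rangle .$$

Differentiating in the direction $v_kv_k^\top$ and using $\Lambda^{-1/2}U=ZH^{-1/2}$, we get

$$u_k\ge-\tfrac12\,\mathbb E\big(\|Z\|_\infty^2h_k\,\big|\,K\big).\tag{2.2}$$

Now let $E=v_kv_l^\top+v_lv_k^\top$ with $k<l$. Along $K+\theta E$, only $\ell_k$ and $\ell_l$ move, by $\pm\theta^2/(\ell_k-\ell_l)+O(\theta^4)$. Therefore $\partial_E^2\varphi/\varphi=2(u_k-u_l)/(\ell_k-\ell_l)$. The logarithm of the integrand has second derivative $-a\operatorname{Tr}(H^{-1}EH^{-1}E)\ge-4ah_kh_l$. Since $(e^g)''\ge g''e^g$, it follows that

$$u_k-u_l\ge-2a(\ell_k-\ell_l)\,\mathbb E(h_kh_l\mid K).\tag{2.3}$$

Let $\tau=\sum_{k>3n}\lambda_k\le n/8$. Apply $H^{-1/2}$ to the identity $(\ell_k-\tau)v_k=Hv_k+(T-\tau I)v_k$, and use $\|H^{1/2}v_k\|^2\le\ell_k$. When $\ell_k>n/4$, this gives

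$$\ell_kh_k\le\zeta:=\big(2+4n^{-1/2}\|H^{-1/2}(T-\tau I)\|_\infty\big)^2 .$$

Put $\Xi=\frac12\|Z\|_\infty^2\zeta+2a\zeta^2$. For $\ell_k>\ell_l>n/4$, (2.2) and (2.3) yield

$$\begin{aligned}(\ell_k-\tfrac n4)u_k-(\ell_l-\tfrac n4)u_l&=(\ell_k-\ell_l)u_k+(\ell_l-\tfrac n4)(u_k-u_l)\\&\ge-\frac{\ell_k-\ell_l}{\ell_k}\,\mathbb E(\Xi\mid K).\end{aligned}\tag{2.4}$$

*Step 2: the size of $\Xi$.* Let $x\ge n$. Bernstein's inequality and a $1/4$-net of the sphere show that, with probability at least $1-e^{-x}$,

$$\|T-\tau I\|_\infty\le C\big(\sqrt{x\lambda_{3n}D}+x\lambda_{3n}\big)\le Cx\sqrt{\lambda_{3n}} .$$

Moreover $H\ge\lambda_{3n}Z^\top Z$, and the singular values of $Z$ lie in $[\sqrt n/2,3\sqrt n]$ with probability at least $1-Ce^{-cn}$. So $\mathbb P(\Xi>\kappa)\le Ce^{-cn}$ for a suitable numerical multiple $\kappa$ of $n$.

The norm of $(Z^\top Z)^{-1}$ is at most its trace, which is a sum of $n$ inverse $\chi^2_{2n+1}$ variables. Hence $\mathbb E(\Xi^2)\le Cn^C$. By the Cauchy–Schwarz inequality, for a numerical $c'>0$,

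$$\mathbb E(\Xi-\kappa)_+\le Ce^{-2c'n}.\tag{2.5}$$

*Step 3: comparison.* Let $N$ be the number of eigenvalues above $n/4$, and condition on $N$ and $\ell_{N+1},\dots,\ell_n$. The variables $x_k=\log(\ell_k-n/4)$, $k\le N$, then have a density proportional to $\prod_{k<l}(x_k-x_l)\,e^{V(x)}$. Here $V=V_0+\log\varphi$ and

$$V_0(x)=\sum_{k<l\le N}\log\frac{e^{x_k}-e^{x_l}}{x_k-x_l}+\sum_{k\le N}x_k+\sum_{k\le N<l\le n}\log\big(e^{x_k}+\tfrac n4-\ell_l\big).$$

The quotient in the first sum equals $\int_0^1e^{\theta x_k+(1-\theta)x_l}d\theta$, which is log-convex. So $V_0$ is symmetric and convex, and $\partial_kV_0\ge\partial_{k+1}V_0$. We also have $(\ell_k-\ell_{k+1})/\ell_k\le\min\{1,x_k-x_{k+1}\}$. Thus (2.4) gives

$$\Big[\kappa^{-1}(\partial_{k+1}V-\partial_kV)-(x_k-x_{k+1})\Big]_+\le\kappa^{-1}\,\mathbb E\big((\Xi-\kappa)_+\mid K\big).$$

On the event in the statement, $\ell_j-n/4>n/24$, so that $j\le N$ and $x_i-x_j\le t':=24t/n+e^{-c'n}$. Apply Lemmas A.4 and A.3 conditionally when $j\le N\le9D$, and use (2.5). The probability of the event is at most

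$$C_m\Big(\frac{t'\sqrt\kappa\,j^{1/3}D^{1/6}}{j-i}\Big)^m+\frac{Cne^{-2c'n}}{\kappa t'}+\mathbb P(\Omega^c),$$

which gives the result. □

From now on in this section, we assume also that $\lambda_r=1$, so that $r\le D$. We put $\gamma=\gamma_r$.

**Corollary 2.1.** *For $p\ge1$ and $1\le t\le n/(24\gamma)$,*

$$\big\|\mathbf 1_\Omega\,\#\{i:|\ell_i-\ell_r|<t\gamma\}\big\|_{L^p}\le C_p\big(t+t^{3/2}r^{-1/2}\big).$$

*Proof.* Put $k_0=t+t^{3/2}r^{-1/2}$. If the count is at least $2k$, then either $\ell_r-\ell_{r+k}<t\gamma$, or $k<r$ and $\ell_{r-k}-\ell_r<t\gamma$. Note that $k\gamma_{r+k}\ge c\gamma\min\{k,k^{2/3}r^{1/3}\}$. For $k\ge\max\{k_0,m\}$, the probability that this happens on $\Omega$ is therefore at most $C_m(k_0/k)^{2m/3}+C_me^{-cn}$. The count is at most $n$ on $\Omega$, so it suffices to take $m\ge3p$. □

We now remove one observation. Let $S'=S-\langle\ ,X_n\rangle X_n$. Its eigenvalues satisfy $\ell_j\ge\ell'_j\ge\ell_{j+1}$. Corollary 2.1, for the sample size $n-1$, shows that

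$$N'=\#\{j\le n:|\ell_j'-\ell_r'|<\gamma\}\quad\text{satisfies}\quad\|N'\|_{L^2}\le C.\tag{2.6}$$

As in [6], let $f_{a,b}$ be the function equal to $0$ below $b$, to $1$ above $a$, and affine in between. Fix $0<\alpha\le1$ and put $w=\alpha\gamma$. For a nonnegative operator $A$ of finite rank whose $r$-th eigenvalue is $a>0$, define

$$F(A)=f_{a,(a-w)_+}(A).$$

Then $\Pi_r(A)\le F(A)\le I$, and $F(A)=\Pi_r(A)$ when the $r$-th spectral gap of $A$ is at least $w$.

**Proposition 2.2.** *With $\psi=\sqrt{\log(2r)}/(\alpha\gamma)$,*

$$\mathbb E\big(\|F(S)-F(S')\|_{\rm HS}^2\big)\le C\psi^2,\qquad\mathbb P(\ell_r-\ell_r'\ge w)\le C\psi^2 .$$

*Proof.* Shrink $\Omega$ so that (2.1) also holds for $S'$. Its complement contributes at most $Cne^{-cn}\le C\psi^2$ to both quantities. All $L^p$ norms below are therefore taken on $\Omega$.

Let $f=f_{\ell_r,\ell_r-w}$ and $\Psi=\|f(S)-f(S')\|_{\rm HS}$. Let $(q_i)$ and $(q_j')$ be orthonormal eigenbases, chosen as functions of $S$ and $S'$ respectively. Put $x_i=\langle X_n,q_i\rangle$ and $x'_j=\langle X_n,q_j'\rangle$. As in [6, eqs. (2.1), (2.2)],

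$$\Psi^2=\sum_{i,j}\big(f(\ell_i)-f(\ell_j')\big)^2\langle q_i,q_j'\rangle^2,\qquad(\ell_i-\ell_j')\langle q_i,q_j'\rangle=x_ix_j' .$$

If $u>v$ and $f(u)\ne f(v)$, then $u>\ell_r-w$, $v<\ell_r$, and

$$\Big(\frac{f(u)-f(v)}{u-v}\Big)^2\le\frac2{\gamma^2}\int_{\max\{w,u-v\}/\gamma}^\infty\frac{dt}{t^3}.$$

For $t$ in this range, $u$ belongs to $I_t=(\ell_r-\gamma,\ell_r+t\gamma)$ and $v$ belongs to $J_t=(\ell_r-2t\gamma,\ell_r)$. With $\mu=\sum_ix_i^2\delta_{\ell_i}+\sum_jx_j'^2\delta_{\ell'_j}$, we obtain

$$\Psi^2\le\frac2{\gamma^2}\int_\alpha^\infty\mu(I_t)\,\mu(J_t)\,\frac{dt}{t^3}.\tag{2.7}$$

The law of the sample is invariant under orthogonal transformations of $\mathbb R^n$ acting on the index, and these leave $S$ unchanged. Given $S$, the right singular vectors $v_i$ of the data are thus a uniformly distributed orthonormal system, and $x_i=\sqrt{\ell_i}\,v_i(n)$. Given $S'$, the variable $x_j'$ is centered Gaussian with variance $\langle q_j',Gq_j'\rangle$, which is at most $(8\ell'_j/n+1)/7$ on $\Omega$. So on $\Omega$,

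$$x_i^2\le(1+\ell_i/n)\,\zeta_i,\qquad x_i'^2\le(1+\ell'_i/n)\,\zeta_i,$$

for variables $\zeta_i$ with $\|\zeta_i\|_{L^8}\le C$.

Let $\mathcal I$ be $I_t$ or $J_t$, and let $M$ be the number of $\ell_i$ in $\mathcal I$. By interlacing, only indices within $M+1$ of $r$ contribute to $\mu(\mathcal I)$. The Hölder and Markov inequalities give

$$\|\mu(\mathcal I)\|_{L^4}\le C\Big(1+\frac{t\gamma}n\Big)\sum_{k\ge0}\mathbb P(\Omega,\,M+1\ge k)^{1/8}\le C\Big(1+\frac{t\gamma}n\Big)\big(1+\|M\|_{L^{16}}\big).$$

Put $t_0=n/(48\gamma)\ge1$. At most $r$ eigenvalues lie above $\ell_r$, and the total mass of $\mu$ is $2\|X_n\|^2$. Together with Corollary 2.1, this gives

$$\|\mu(I_t)\|_{L^4}\|\mu(J_t)\|_{L^4}\le C\times\begin{cases}1,&t\le1,\\ \min\{t,r\}\,(t+t^{3/2}r^{-1/2}),&1\le t\le t_0,\\ rD\,t/t_0,&t\ge t_0.\end{cases}$$

Integrated against $t^{-3}dt$ from $\alpha$, the three ranges contribute at most $C\alpha^{-2}$, $C\log(2r)$ and $CrD/t_0^2\le C$. Hence (2.7) gives $\|\Psi\|_{L^4}\le C\psi$.

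Weyl's inequality for the $r$-th eigenvalues of $f(S)$ and $f(S')$ shows that

$$\min\{1,(\ell_r-\ell_r')/w\}=f(\ell_r)-f(\ell'_r)\le\Psi .$$

This proves the second claim. It also shows that $f$ and $g=f_{\ell_r',\ell_r'-w}$ differ everywhere by at most $\Psi$. These two functions agree at $\ell_j'$ when $j<r$, and when $\ell_j'\le\ell_r'-w$. Therefore $\|F(S)-F(S')\|_{\rm HS}\le(1+\sqrt{N'})\Psi$, and (2.6) gives the first claim. □

## 3. Statistical study of the energy of the principal components

We start with the lower bound. It concerns any representation $x\mapsto Ax$ that keeps $r$ directions of nearly maximal empirical energy. The energy of such a representation is $\operatorname{Tr}(GA^2)$.

**Proposition 3.1** (Lower bound)**.** *There is a numerical constant $c_1>0$ with the following property. Let $\mathcal H=\mathbb R^d$, $d\le n$, and let $r,s$ be integers with $1\le r\le s\le c_1d$. Consider an orthogonal projector $P$ of rank $r$, a symmetric operator $A$ with $AP=P$, and a real number $\widehat E$, all measurable functions of the sample.*

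*Then there is a Gram operator $I\le G\le2I$ under which, with probability at least $0.9$, at least one of the following holds:*

*(a) some unit vector $v\in\operatorname{Im}(P)$ satisfies $\langle v,\bar Gv\rangle<\widehat\lambda_s-s^{2/3}d^{-1/6}n^{-1/2}$;*

*(b) the estimation error satisfies*

$$\big|\widehat E-\operatorname{Tr}(GA^2)\big|\ge c_1\sqrt{\frac rn}\,\Big(\frac ds\Big)^{1/6}.$$

*Remark 3.1.* For $P=\Pi_r(S)$ and $s=r$, case (a) never occurs, and the bound is $c_1r^{1/3}d^{1/6}/\sqrt n$. We may then take $A=\Pi_r(S)$, or any of the smooth cut-offs $A=f_{\widehat\lambda_r,\widehat\lambda_{r'}}(\bar G)$, $r'>r$, of the form proposed in [6].

*Proof.* Put $k=2s$ and $d'=d-k-1\ge d/2$, and define

$$z_*=(\sqrt n+\sqrt{d'})^2,\qquad\theta_*=\frac{\sqrt{d'}}{\sqrt n+\sqrt{d'}},\qquad\rho=\frac{k^{1/3}d^{1/6}}{\sqrt n},$$

$$\eta=\frac{512\,n\rho^2}{\theta_*},\qquad z=z_*+\eta .$$

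We have $\frac13\sqrt{d/n}\le\theta_*\le\min\{\frac12,\sqrt{d/n}\}$. For $c_1$ small, it follows that

$$\rho\le\theta_*/8,\qquad\eta\rho\ge512k,\qquad\eta\le C\sqrt n\,s^{2/3}d^{-1/6}.$$

Draw a $d\times k$ matrix $\Gamma$ from the density proportional to

$$\det(I-\Gamma^\top\Gamma)^{-n/2}\exp\big(-\tfrac z2\|\Gamma\|_{\rm HS}^2\big)\,\mathbf 1\{\|\Gamma\|_\infty^2\le\theta_*\},$$

and put $G=(I-\Gamma\Gamma^\top)^{-1}$. Then $I\le G\le2I$. It suffices to prove the claim under the joint law of $\Gamma$ and the sample. The determinant cancels the one in the likelihood, so the posterior density of $\Gamma$ is proportional to

$$\exp\Big(-\tfrac12\operatorname{Tr}\big[\Gamma^\top(zI-S)\Gamma\big]\Big)\,\mathbf 1\{\|\Gamma\|_\infty^2\le\theta_*\}.\tag{3.1}$$

*Step 1: the prior stays away from the constraint.* The unordered eigenvalues of $\Theta=\Gamma^\top\Gamma$ have a density on $[0,\theta_*]^k$ proportional to $\prod_{i<j}|\theta_i-\theta_j|\prod_ie^{V(\theta_i)}$, where

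$$2V'(\theta)=\frac{d'}\theta+\frac n{1-\theta}-z=z_*\frac{(\theta-\theta_*)^2}{\theta(1-\theta)}-\eta .$$

On $[\theta_*-4\rho,\theta_*]$ we have $\theta(1-\theta)\ge\theta_*/4$. Since $z_*\le4n$, we get $V'\le-\eta/4$ there. With $J=[\theta_*-\rho,\theta_*]$ and $J'=J-3\rho$, this gives

$$\sup_JV-\inf_{J'}V\le-\eta\rho/2\le-256k .$$

For any real $y$, let $g(y)$ be the geometric mean of $|\theta-y|$ over $\theta\in J'$. It is at least $\rho/(2e)$ and at least $\operatorname{dist}(y,J')$. Hence

$$\sup_{\theta\in J}|\theta-y|\le\operatorname{dist}(y,J')+4\rho\le23\,g(y).$$

Condition on $\theta_2,\dots,\theta_k$. By Jensen's inequality, the average of $\prod_{j\ge2}|\theta-\theta_j|$ over $J'$ is at least $\prod_{j\ge2}g(\theta_j)$. So the conditional probability of $\{\theta_1\in J\}$ is at most $23^{k-1}e^{-256k}$ times that of $\{\theta_1\in J'\}$. A union bound gives

$$\mathbb P\big(\|\Theta\|_\infty>\theta_*-\rho\big)\le0.01.\tag{3.2}$$

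*Step 2: the quadratic form in (3.1) is small on $\operatorname{Im}(P)$.* Write the data matrix as $G^{1/2}Z$, with $Z$ standard Gaussian. Since $Z^\top GZ\ge Z^\top Z$, Lemma A.1 shows that

$$\ell_s\ge z_*-C\sqrt n\,s^{2/3}d^{-1/6}$$

with probability at least $0.99$. Let $\mathcal B$ be the event that this holds and that (a) fails. It depends on the sample only. On $\mathcal B$,

$$P(zI-S)P\le2bP,\qquad\text{where }b=C\sqrt n\,s^{2/3}d^{-1/6}.$$

*Step 3: reduction to one variable.* Put $\Gamma_2=(I-P)\Gamma$ and write $P\Gamma=\pm\sqrt R\,B$ with $\|B\|_{\rm HS}=1$. Condition on a sample in $\mathcal B$, on $\Gamma_2$, and on the pair $\{B,-B\}$. Then

$$\Theta=\Gamma_2^\top\Gamma_2+R\,B^\top B$$

is a nondecreasing function of $R$, and is $1$-Lipschitz in operator norm. The constraint in (3.1) reads $R\le M$ for some $M$, and $R>M-\rho$ implies $\|\Theta\|_\infty>\theta_*-\rho$.

We have $G=I+\Gamma(I-\Theta)^{-1}\Gamma^\top$. Also $A^2=P+A_2$, with $A_2\ge0$ and $A_2P=0$. Therefore

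$$\operatorname{Tr}(GA^2)=\operatorname{Tr}(A^2)+R\operatorname{Tr}\big[B(I-\Theta)^{-1}B^\top\big]+\operatorname{Tr}\big[A_2\Gamma_2(I-\Theta)^{-1}\Gamma_2^\top\big].$$

As $(I-\Theta)^{-1}\ge I$ is nondecreasing in $R$, so is $\operatorname{Tr}(GA^2)-R$. The inequality $|\widehat E-\operatorname{Tr}(GA^2)|<\delta$ thus confines $R$ to an interval of length $2\delta$.

*Step 4: the law of $R$ is spread out.* The matrix $P\Gamma$ ranges over a space of dimension $2rs$. By (3.1), the conditional density of $R$ on $[0,M]$ is proportional to

$$R^{rs-1}e^{-\beta R}\cosh(\beta'\sqrt R),$$

where $\beta=\frac12\operatorname{Tr}[B^\top(zI-S)B]\le b$ and $\beta'=\operatorname{Tr}(B^\top S\Gamma_2)$. Expanding the hyperbolic cosine, we see that this is a mixture of densities on $[0,M]$ proportional to $e^{\phi(R)}$, where

$$\phi(R)=(a-1)\log R-\beta R,\qquad a\in\mathbb N,\ a\ge rs.$$

Put $h=\min\{\rho,\sqrt{rs}/b\}$. We claim that each of these densities is at most $e/h$ on $[0,M-\rho]$.

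If $\beta\le0$, the density is nondecreasing, so it is at most $1/\rho$ there. If $\beta>0$, the concave function $\phi$ is maximal at $R_0=(a-1)/\beta$. For $R\le R_0$ and $0\le y\le h\le\sqrt a/\beta$,

$$\phi(R+y)-\phi(R)\ge\phi(R_0+y)-\phi(R_0)\ge-1 .$$

Indeed, the middle term equals $-\beta y$ when $a=1$, and is at least $-(\beta y)^2/(2a-2)$ when $a\ge2$. Integrating over $y$ proves the claim for $R\le\min\{R_0,M-\rho\}$. Beyond $R_0$ the density decreases, so the claim follows.

Take $\delta=h/100$. Steps 3 and 4 and (3.2) give

$$\mathbb P\big(\mathcal B,\ |\widehat E-\operatorname{Tr}(GA^2)|<\delta\big)\le\frac{2e}{100}+0.01\le0.07 .$$

Step 2 adds at most $0.01$. Finally $\rho\ge\sqrt{s/n}\,(d/s)^{1/6}$ and $\sqrt{rs}/b\ge c\sqrt{r/n}\,(d/s)^{1/6}$, so $\delta$ is at least the bound in (b). □

*Remark 3.2.* Some restriction such as (a) is necessary. If $P$ is computed from half of the sample, the other half estimates its energy with standard deviation at most $2\|G\|_\infty\sqrt{r/n}$. The proposition shows that accuracy of this order has to be paid for in empirical energy.

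The result also applies to $P=\Pi_r(\widetilde G)$ for any symmetric estimator $\widetilde G$ close to $\bar G$. Indeed, (a) fails whenever $\|\widetilde G-\bar G\|_\infty\le\frac12(s/d)^{2/3}\sqrt{d/n}$.

We now show that the lower bound has the right order, up to the factor $\sqrt{\log(2r)}$. Put $S_k=S-\langle\ ,X_k\rangle X_k$ and consider the leave-one-out estimator

$$\widehat{\mathcal E}_r=\frac1n\sum_{k=1}^n\|\Pi_r(S_k)X_k\|^2 .$$

It requires no knowledge of $D$ or of $G$.

**Proposition 3.2** (Upper bound)**.** *There is a numerical constant $c_2>0$ such that, if $G\in\mathcal G(r,D)$ and $D\log(2r)\le c_2n$, then for any $x>0$,*

$$\mathbb P\Big(|\widehat{\mathcal E}_r-\mathcal E_r|>x\,\|G\|_\infty\,r^{1/3}D^{1/6}\sqrt{\log(2r)/n}\Big)\le Cx^{-1/3}.$$

*Proof.* By homogeneity, assume that $\lambda_r=1$. Put $\varepsilon=\sqrt{\log(2r)}/\gamma\le1$. The claim is trivial for $x\le8$. For $x\ge n^3$ it follows from Markov's inequality, since $\mathbb E|\widehat{\mathcal E}_r-\mathcal E_r|\le2r\|G\|_\infty$.

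For the remaining $x$, use Section 2 with $\alpha=x^{-1/3}\le1/2$, so that $\psi=\varepsilon/\alpha$. Let $\mathcal A=\{\ell_r-\ell_{r+1}\ge2w\}$. By Proposition 2.1 and (2.1),

$$\mathbb P(\mathcal A^c)\le C\alpha+Ce^{-cn}\le C\alpha .$$

Put $F_k=F(S_k)$ and $\xi_k=\langle X_k,F_kX_k\rangle-\operatorname{Tr}(GF_k)$. On $\mathcal A$ we have $F(S)=\Pi_r(S)$, so that $\widehat{\mathcal E}_r-\mathcal E_r=T_1+T_2+T_3$, where

$$T_1=\frac1n\sum_k\big\langle X_k,(\Pi_r(S_k)-F_k)X_k\big\rangle,\qquad T_2=\frac1n\sum_k\xi_k,$$

$$T_3=\frac1n\sum_k\operatorname{Tr}\big[G(F_k-F(S))\big].$$

*The term $T_1$.* The operator $F_n-\Pi_r(S_n)$ is nonnegative, independent of $X_n$, and has trace at most $N'$. On $\mathcal A$ it vanishes unless $\ell_r-\ell_r'\ge w$, because $\ell'_{r+1}\le\ell_{r+1}$. By exchangeability, the Cauchy–Schwarz inequality and Proposition 2.2,

$$\mathbb E(|T_1|\mathbf 1_{\mathcal A})\le\sqrt3\,\|G\|_\infty\|N'\|_{L^2}\,\mathbb P(\ell_r-\ell'_r\ge w)^{1/2}\le C\|G\|_\infty\psi .$$

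*The term $T_2$.* We use the classical stability argument, which goes back to Rogers, Wagner [14]. For $l\neq k$, define $F_k^l$ and $\xi_k^l$ like $F_k$ and $\xi_k$, with $X_l$ also removed from $S_k$. Both $\xi_k$ and $\xi_k^l$ have mean zero in $X_k$ when the other observations are fixed, and $\xi_k^l$ does not depend on $X_l$. Hence

$$\mathbb E(\xi_k\xi_l)=\mathbb E\big[(\xi_k-\xi_k^l)(\xi_l-\xi_l^k)\big]\le2\|G\|_\infty^2\,\mathbb E\|F_k-F_k^l\|_{\rm HS}^2\le C\|G\|_\infty^2\psi^2,$$

by Proposition 2.2 for the sample size $n-1$ and the same $w$. Moreover $\mathbb E(\xi_k^2)\le2\|G\|_\infty^2\mathbb E(r+N')$ and $r/n\le C\psi^2$. So $\mathbb E|T_2|\le C\|G\|_\infty\psi$.

*The term $T_3$.* Let $\Delta=F_n-F(S)$. Its range lies in that of $S$. Write $\Delta_{ij}$ and $G_{ij}$ for matrix entries in the eigenbasis $(q_i)$ of that range.

We saw in the proof of Proposition 2.2 that, given $S$, the law of $(\langle X_n,q_i\rangle)_i$ comes from a uniform orthonormal system. It is thus invariant under multiplication by signs $\sigma_i$. This operation turns $\Delta_{ij}$ into $\sigma_i\sigma_j\Delta_{ij}$. Averaging over the signs gives

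$$\mathbb E\Big(\sum_{i\ne j}G_{ij}\Delta_{ij}\Big)^2=2\,\mathbb E\sum_{i\ne j}G_{ij}^2\Delta_{ij}^2\le C\|G\|_\infty^2\psi^2 .$$

On $\mathcal A$ we have $\Delta_{ii}\le0$ for $i\le r$ and $\Delta_{ii}\ge0$ for $i>r$. Therefore

$$\begin{aligned}\sum_i|\Delta_{ii}|&=r+\operatorname{Tr}(F_n)-2\operatorname{Tr}\big(\Pi_r(S)F_n\big)=\|\Delta\|_{\rm HS}^2+\operatorname{Tr}(F_n-F_n^2)\\&\le\|\Delta\|_{\rm HS}^2+N'\,\mathbf 1\{\ell_r-\ell_r'\ge w\}.\end{aligned}$$

Thus $\mathbb E(|T_3|\mathbf 1_{\mathcal A})\le C\|G\|_\infty(\psi+\psi^2)$.

Altogether $\mathbb E(|\widehat{\mathcal E}_r-\mathcal E_r|\mathbf 1_{\mathcal A})\le C\|G\|_\infty\varepsilon/\alpha^2$. The probability in the statement is at most $C\alpha+C/(x\alpha^2)\le Cx^{-1/3}$. □

Let $\mathcal R_n(r,D)$ be the infimum of the numbers $y$ for which some estimator $\widehat E$ satisfies

$$\sup_{G\in\mathcal G(r,D)}\mathbb P\big(|\widehat E-\mathcal E_r|>y\|G\|_\infty\big)\le1/2 .$$

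**Corollary 3.1.** *If $r\le cD$, $D\log(2r)\le cn$ and $\dim\mathcal H\ge D/2$, then*

$$c\,\frac{r^{1/3}D^{1/6}}{\sqrt n}\le\mathcal R_n(r,D)\le C\,\frac{r^{1/3}D^{1/6}}{\sqrt n}\sqrt{\log(2r)} .$$

*Proof.* Fix a subspace of dimension $d=\lfloor D/2\rfloor$. Operators supported on it and lying there between $I$ and $2I$ belong to $\mathcal G(r,D)$. Apply Remark 3.1 and Proposition 3.2. □

Let us compare this with the sum of the empirical eigenvalues. When $G=I$ on $\mathbb R^d$, $d\le n$ and $r\le cd$, we have $\mathcal E_r=r$. Lemma A.1 gives $\sum_{i\le r}\widehat\lambda_i\ge r+r\sqrt{d/n}$ with probability at least $0.99$. So the order $r\sqrt{d/n}$ appearing in [6, eq. (3.3)] is attained by that estimate. It exceeds the minimax order by a factor $r^{2/3}d^{1/3}$, up to $\sqrt{\log(2r)}$.

## Appendix A: Spacings in Gaussian ensembles

Let $W_N$ be the real symmetric $N\times N$ matrix with density proportional to $\exp(-\operatorname{Tr}(W^2)/2)$. Its eigenvalues $y_1>\dots>y_N$ have a density proportional to $\prod_{k<l}(y_k-y_l)\,e^{-\|y\|^2/2}$. We need bounds on their spacings that hold at every index, with no logarithmic loss.

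The first lemma uses test vectors in a bidiagonal model, in the manner of Ledoux, Rider [11].

**Lemma A.1.** *Let $15k\le d\le n$. With probability at least $0.99$, the $k$-th singular value of a standard Gaussian $d\times n$ matrix $Z$ is at least*

$$\sqrt n+\sqrt d-31k^{2/3}d^{-1/6}.$$

*With probability at least $0.99$, the $k$-th eigenvalue of $W_d$ is at least $\sqrt{2d}-44k^{2/3}d^{-1/6}$.*

*Proof.* By [16], the singular values of $Z$ have the law of those of a $d\times d$ bidiagonal matrix $B$ with independent entries. Its diagonal is $\chi_n,\dots,\chi_{n-d+1}$ and its subdiagonal is $\chi_{d-1},\dots,\chi_1$.

Put $L=\lceil(d/k)^{1/3}\rceil+1$, so that $kL\le3k^{2/3}d^{1/3}\le d/2$. On each of the first $k$ blocks of $L$ coordinates, consider the unit vector $v$ with entries $\sqrt{2/L}\,\sin(\pi j/L)$, $1\le j\le L$. The last entry vanishes, so $\langle v,Bv'\rangle=0$ for distinct blocks.

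Since $\mathbb E\chi_m\ge\sqrt{m-1}$ and $\operatorname{Var}\chi_m\le1$,

$$\mathbb E\langle v,Bv\rangle\ge\sqrt{n-kL}+\sqrt{d-kL}\,\cos(\pi/L)\ge\sqrt n+\sqrt d-11k^{2/3}d^{-1/6},$$

and $\operatorname{Var}\langle v,Bv\rangle\le4/L\le4(k/d)^{1/3}$. By Chebyshev's inequality and a union bound, all $k$ values are within $20k^{2/3}d^{-1/6}$ of their means with probability at least $0.99$. On that event, $\|Bu\|\ge\langle u,Bu\rangle$ is at least the stated bound for every unit vector $u$ in the span of the $k$ vectors.

For the second claim, let $n\to\infty$. The matrix $(ZZ^\top-nI)/\sqrt{2n}$ converges in law to $W_d$. □

When the two sizes are equal, the next lemma is the comparison result of Mangoubi, Vishnoi [13, Lemma 4.2].

**Lemma A.2.** *Let $a\in\mathbb R^N$ and $a'\in\mathbb R^{N'}$ be nonincreasing, and let $0\le h\le N'-N$. Assume that*

$$a_k-a_{k+1}\ge a'_{k+h}-a'_{k+h+1},\qquad1\le k<N.$$

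*For any $\sigma>0$, the eigenvalues of $\operatorname{diag}(a)+\sigma W_N$ and of $\operatorname{diag}(a')+\sigma W_{N'}$ can be coupled so that they satisfy the same inequalities.*

*Proof.* By approximation, assume that there are no ties. The eigenvalues have the law at time $\sigma^2$ of the solution of

$$dx_k=dB_k+\frac12\sum_{l\ne k}\frac{dt}{x_k-x_l},$$

which is a strong solution without collisions [1, Section 4.3]. The spacing $\delta_k=x_k-x_{k+1}$ has drift

$$b_k(\delta)=\frac1{\delta_k}-\frac12\sum_{l\ne k,k+1}\frac{\delta_k}{(x_k-x_l)(x_{k+1}-x_l)},$$

which is nondecreasing in every $\delta_l$ with $l\ne k$.

Drive $x_k$ and $x'_{k+h}$ by the same Brownian motion, and put $\delta'_k=x'_{k+h}-x'_{k+h+1}$. The additional particles contribute negative terms, so the drift of $\delta_k'$ is at most $b_k(\delta')$. The difference $e_k=\delta_k'-\delta_k$ is continuously differentiable. When $e_k\ge0$,

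$$\dot e_k\le b_k(\delta\vee\delta')-b_k(\delta)\le L\sum_l(e_l)_+,$$

where $L$ is finite on each path over $[0,\sigma^2]$. Gronwall's lemma shows that $\sum_k(e_k)_+$ remains zero. □

**Lemma A.3.** *For $m\ge1$, $i+m\le j\le N$ and $t>0$,*

$$\mathbb P(y_i-y_j\le t)\le C_m\Big(\frac{t\,j^{1/3}N^{1/6}}{j-i}\Big)^m .$$

*Proof.* We first show that

$$\mathbb E(y_k-y_{k+1})\ge ck^{-1/3}N^{-1/6},\qquad1\le k<N.\tag{A.1}$$

By [17], the expected spectral distribution of $W_{N'}/\sqrt{2N'}$ is within Kolmogorov distance $C/N'$ of the semicircle law on $[-1,1]$. So there is a numerical integer $M\ge15$ such that the expected number of eigenvalues of $W_{N'}$ above $\sqrt{2N'}-45k^{2/3}N'^{-1/6}$ is at most $Mk/2$.

Take $N'=MN$ and denote these eigenvalues by $y'_l$. By Markov's inequality and Lemma A.1,

$$y_k'-y'_{Mk}\ge k^{2/3}N'^{-1/6}$$

with probability at least $0.49$. The left-hand side is a sum of $(M-1)k$ spacings. By Lemma A.2 with $a=0$ and $a'=0$, each has mean at most $\mathbb E(y_k-y_{k+1})$. This proves (A.1).

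Now put $\xi_l=y_i-y_{j-l+1}$ for $1\le l\le m$, so that $\xi_1\ge\dots\ge\xi_m>0$. Let $Q=\xi_1\cdots\xi_{m-1}$. Dividing the density of $y$ by $Q$ and normalizing, we get a log-concave probability measure $\nu$.

A positive log-concave variable $\xi$ satisfies $\nu(\xi\le t)\le Ct/\nu(\xi)$ and $\nu(\xi^m)\le C_m\nu(\xi)^m$, where $\nu(\xi)$ denotes its mean. These are the inequalities of Latała and Borell [5, Section 2.4]. With Jensen's inequality, the first gives

$$\mathbb P(\xi_1\le t)=\frac{\nu(Q\,\mathbf 1\{\xi_1\le t\})}{\nu(Q)}\le\frac{t^{m-1}\nu(\xi_m\le t)}{\nu(\xi_m)^{m-1}}\le C\Big(\frac t{\nu(\xi_m)}\Big)^m .$$

With a union bound, it also gives $\nu(Q)\ge C_m^{-1}\prod_{l<m}\nu(\xi_l)$. With Hölder's inequality, the second gives $\nu(Q\xi_m)\le C_m\prod_{l\le m}\nu(\xi_l)$. Hence $\mathbb E\xi_m\le C_m\nu(\xi_m)$.

Finally, (A.1) gives $\mathbb E\xi_m\ge c(j-i-m+1)j^{-1/3}N^{-1/6}$, and $j-i-m+1\ge(j-i)/m$. □

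The last lemma is a semigroup comparison of the kind used by Herbst, Pitt [7], with an error term.

**Lemma A.4.** *Let $V$ be a symmetric $C^1$ function on $\mathbb R^N$. Let $\mu$ be a probability measure on $\{x_1>\dots>x_N\}$ with density proportional to $\prod_{k<l}(x_k-x_l)\,e^{V(x)}$. For $\kappa>0$, put*

$$\beta=\sum_{k<N}\int\Big[\kappa^{-1}(\partial_{k+1}V-\partial_kV)-(x_k-x_{k+1})\Big]_+d\mu .$$

*Then for $i<j\le N$ and $t>0$,*

$$\mu(x_i-x_j\le t)\le\mathbb P\big(y_i-y_j\le2t\sqrt\kappa\big)+\beta/t .$$

*Proof.* The measure $\mu$ is the law of the eigenvalues $x$ of a symmetric matrix $Y$ whose density, proportional to $e^{V(x)}$, is locally Lipschitz. Put $\Phi(Y)=1-f_{2t,t}(x_i-x_j)$ and, for fixed $Y$,

$$\Phi_\tau(Y)=\mathbb E\,\Phi\Big(e^{-\tau}Y+\sqrt{(1-e^{-2\tau})/\kappa}\;W_N\Big).$$

For $\tau>0$ this function is smooth, and $\partial_\tau\Phi_\tau=\kappa^{-1}\Delta\Phi_\tau-\langle Y,\nabla\Phi_\tau\rangle$. It depends only on the spacings $\delta_k=x_k-x_{k+1}$ of $Y$. Lemma A.2 and Weyl's inequality give

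$$0\le-\partial\Phi_\tau/\partial\delta_k\le e^{-\tau}/t .$$

Let $0\le\chi_R\le1$ be a smooth compactly supported function of $\|Y\|_{\rm HS}$, equal to $1$ on the ball of radius $R$, with gradient at most $1/R$. Put $g_k=x_k+\kappa^{-1}\partial_kV$. Integration by parts gives

$$\begin{aligned}\frac d{d\tau}\mathbb E(\chi_R\Phi_\tau)&=-\mathbb E\Big(\chi_R\sum_{k<N}(g_k-g_{k+1})\frac{\partial\Phi_\tau}{\partial\delta_k}\Big)-\kappa^{-1}\mathbb E\langle\nabla\chi_R,\nabla\Phi_\tau\rangle\\&\ge-\frac{e^{-\tau}}t\Big(\beta+\frac2{\kappa R}\Big).\end{aligned}$$

Integrating over $\tau>0$ and letting $R\to\infty$, we obtain $\mathbb E\Phi(Y)\le\mathbb E\Phi(W_N/\sqrt\kappa)+\beta/t$. This implies the claim. □
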